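# A Fourth-Root Law for Adaptive Ellipse Tracking with One Update per Sample

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Ellipses are compact models for images of circular objects and for nearly periodic signals such as breathing. When samples arrive one at a time, the fitted ellipse has to be kept up to date. Ruan and Fessler [1] do this with a fixed-point recursion for a generalized eigenvector, restarted from the previous estimate at each sample. Their analysis treats static data and limits the gain to $2/(\kappa+1)$, where $\kappa$ is the condition number of the eigenproblem. It leaves open how closely the recursion follows changing data, and how much other gains could improve it.

In this report we answer both questions in the worst case. Suppose that each sample changes the scatter matrix by a relative amount at most $\epsilon$, and that one update is made per sample. We judge every iterate by its relative excess cost over the exact fit. As $\kappa\to\infty$, and provided the listed quantity tends to zero, the least achievable worst-case error is asymptotic to:

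| Gains allowed | Error |
|---|---|
| between $0$ and $2/(\kappa+1)$, as in [1] | $\frac14\epsilon^2\kappa^2$ |
| any causal gains whose updates never raise the cost | $0.2298\ldots\,\epsilon^2\kappa^{2/3}$ |
| any causal gains | $\epsilon^2\kappa^{1/2}$ |

The tolerable drift therefore improves from order $\kappa^{-1}$ to order $\kappa^{-1/4}$, and no further. The lower bound holds even if the gains use the exact current eigen decomposition. An explicit rule that computes no eigenvalues attains it, including the constant.

We also realize the last lower bound, up to a constant factor, with planar points under a sliding window or discounting. With random measurement errors it loses at most a factor $\log\kappa$. Finally, the same order holds in every fixed dimension $K$ with up to $K-2$ updates per sample. All the lower bounds concern trackers that update a single vector and report it after every sample.

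## II. Ellipse Fitting Model for Drifting Data

A point $(x,y)$ has the feature vector $\mathbf x=[x^2\ xy\ y^2\ x\ y\ 1]^T$. The scatter matrix $\mathbf S$ is a weighted sum of the matrices $\mathbf x\mathbf x^T$, and we assume it is positive definite. Let $a=(a^{xx},a^{xy},a^{yy})$ be the quadratic coefficients of a conic. Minimizing the algebraic cost over the other three coefficients leaves $a^TSa$, where $S$ is a $3\times3$ Schur complement of $\mathbf S$ [1, 3]. Define $C$ by $a^TCa=4a^{xx}a^{yy}-(a^{xy})^2$. The direct ellipse fit [2] minimizes

$$J_S(a)=\frac{a^TSa}{a^TCa},$$

where we set $J_S(a)=\infty$ if $a^TCa\le0$.

In this section we allow $C$ to be any nonsingular symmetric $K\times K$ matrix with exactly one positive eigenvalue, and we put $n=K-1$. Implied constants depend only on $K$. By Sylvester's law of inertia, there is a basis $V=[v_0,\dots,v_n]$ with

$$Sv_i=\lambda_iCv_i,\qquad V^TSV=I,\qquad \lambda_0>0>\lambda_1,\dots,\lambda_n .$$

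The exact fit is $v_0$, and its cost is $\lambda_0$. The *error* of $a$ is $E_S(a)=J_S(a)/\lambda_0-1$. The condition number is $\kappa(S)=\max|\lambda_i|/\min|\lambda_i|$.

An $(\epsilon,\kappa)$-*stream* is a sequence of positive definite matrices with $\kappa(S_t)\le\kappa$ and

$$e^{-\epsilon}S_{t-1}\preceq S_t\preceq e^{\epsilon}S_{t-1}.\tag{2.1}$$

Recursion (3.8) of [1], applied once per sample, is

$$a_t=a_{t-1}-\eta_tr_t,\qquad r_t=a_{t-1}-J_{S_t}(a_{t-1})\,S_t^{-1}Ca_{t-1}.\tag{2.2}$$

More generally, a *rule* starts at the exact fit of $S_0$ and chooses

$$a_t\in\operatorname{span}\{a_{t-1},\,S_t^{-1}Ca_{t-1}\}$$

as an arbitrary function of $\epsilon$, $\kappa$ and $S_0,\dots,S_t$. This includes the quadratic part of the six-dimensional update (4.2) of [1], with any causal gains. We compare three classes:

- *all*: every rule;
- *desc*: the rules with $J_{S_t}(a_t)\le J_{S_t}(a_{t-1})$;
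- *short*: recursion (2.2) with $0\le\eta_t\le2/(\kappa+1)$.

For each class, the minimax error is

$$\mathcal E(\epsilon,\kappa)=\inf_{\text{rules}}\ \sup_{\text{streams}}\ \sup_t\ E_{S_t}(a_t).$$

Adaptive generalized eigenvector algorithms have mostly been studied through their convergence on stationary data [5, 6]. The fixed-point map in (2.2) appears in [6], and ellipse tracking is applied to respiratory motion in [4].

The closest tracking bounds we know are those of Madden, Becker and Dall'Anese [7] for strongly convex functions with a moving minimizer. They show that constant-step gradient descent lags by $(\kappa+1)/2$ times the drift. Our result for the class *short* follows their argument. They also prove a lower bound of order $\sqrt\kappa$ times the drift for all first-order methods, but it needs infinite dimension. Their drift model differs from (2.1), and their lag corresponds to $\sqrt E$.

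Mixing long and short steps is a known way to accelerate a fixed problem [8, 9]. The sensitivity of predetermined Chebyshev steps to perturbations is studied in [10, 11]. We know of no earlier sharp tracking bound for arbitrary data-dependent gains in fixed dimension.

We now introduce coordinates. For $i\ge1$, put $m_i=\lambda_0/|\lambda_i|$ and $g_i=1+m_i$, in increasing order, and put $g_0=0$. The $g_i$ are the eigenvalues of $I-\lambda_0S^{-1}C$. If $\kappa(S)\le\kappa$, then

$$m_n\le\kappa\min\{1,m_1\}.\tag{2.3}$$

For $a=\sum_i\theta_iv_i$ with finite error $E$, let $z_i=\theta_i/\theta_0$ and $w_i=\sqrt{g_i}\,z_i$ for $i\ge1$. Then

$$E=\frac{|w|^2}{1-\sum_i m_iz_i^2}.\tag{2.4}$$

Thus $E\ge|w|^2$, and $E\le|w|^2/(1-|w|^2)$ when $|w|<1$. An update with finite error keeps $\theta_0\neq0$, so it acts as

$$w_i\mapsto(1-hg_i)\,w_i\quad\text{for some real }h.\tag{2.5}$$

Normalize $\theta_0=1$, write $J=J_S(a)$, and put $\hat g_i=g_i+Em_i\in[g_i,(1+E)g_i]$. In the basis $V$, recursion (2.2) has

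$$S-JC=\operatorname{diag}(-E,\hat g_1,\dots,\hat g_n),\quad r=(-E,\hat g_1z_1,\dots,\hat g_nz_n),\quad h=\frac{\eta(1+E)}{1+\eta E}.\tag{2.6}$$

The next two lemmas describe what a new sample does to the coordinates of a fixed vector $a$. Primes refer to the new matrix, and $\epsilon$ is below a small constant. The first lemma uses a standard device of relative perturbation theory [12].

**Lemma 1:** Let $e^{-\epsilon}S\preceq S'\preceq e^\epsilon S$, and let $U=V'^{-1}V$, so that $\theta'=U\theta$. Choose the sign of $v_0'$ so that $U_{00}\ge0$.

(a) We have $g_i'=(1+O(\epsilon))g_i$, $\|U\|\le e^{\epsilon/2}$ and $\theta_0'=\theta_0+O(\epsilon|\theta|)$. Moreover,

$$(g_i'-g_j)U_{ij}=(1-g_j)F_{ij},\tag{2.7}$$

where $\|F\|=O(\epsilon)$ and $\xi=(F_{i0})_{i\ge1}$ satisfies $|\xi|\le\epsilon+O(\epsilon^2)$.

(b) If $|w|\le\beta$ and $\epsilon\le\beta\le\frac12$, then $|w'|\le|w|+\epsilon+O(\epsilon\beta)$.

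(c) If in addition $K=3$ and $g_2\ge\frac32g_1$, then

$$|w_1'|\le|w_1|+\frac{|\xi_1|}{\sqrt{g_1}}+O(\epsilon\beta),\qquad |w_2'|\le2|w_2|+\frac{|\xi_2|+O(\epsilon\beta\sqrt{g_1})}{\sqrt{g_2}}.$$

*Proof:* (a) Ostrowski's theorem [13, Theorem 4.5.9] states that a congruence $M\mapsto TMT^T$ multiplies each ordered eigenvalue of a symmetric $M$ by a number between the extreme eigenvalues of $TT^T$. Applied to $S^{-1/2}CS^{-1/2}$, it gives $e^{-\epsilon}\le\lambda_i'/\lambda_i\le e^\epsilon$. Since $U^TU=V^TS'V$, the singular values of $U$ lie in $[e^{-\epsilon/2},e^{\epsilon/2}]$.

Let $\ell=\lambda_0'/\lambda_0$. Evaluating $\lambda_0'v_i'^TCv_j$ in two ways gives

$$(1-g_i')U_{ij}=\ell(1-g_j)(U^{-T})_{ij}.$$

This is (2.7) with $F=\ell(U-U^{-T})+(1-\ell)U$. Because $\|U-U^{-T}\|\le2\sinh(\epsilon/2)$, we have $\|F\|=O(\epsilon)$. By (2.7), $U_{i0}=\xi_i/g_i'$ and $U_{0i}$ are both $O(\epsilon)$ for $i\ge1$. The bounds on $\theta_0'$ and $|\xi|$ follow.

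(b) Take $\theta_0=1$. The seminorm $\|y\|_*^2=y^T(S'-\lambda_0'C)y$ satisfies $\|a\|_*=|\theta_0'||w'|$ and $\|v_0\|_*^2=\sum\xi_i^2/g_i'\le|\xi|^2$. The vector $d=a-v_0$ has $d^TCd\le0$, so

$$\|d\|_*^2\le e^\epsilon d^T(S-\lambda_0C)d=e^\epsilon|w|^2.$$

The triangle inequality gives the result.

(c) By (2.7), $U_{12}=O(\epsilon)$ and $U_{21}=O(\epsilon g_1/g_2)$. Substitute these in $\theta_i'=\xi_i/g_i'+U_{i1}z_1+U_{i2}z_2$. ■

**Lemma 2:** For every $S$ and every $\xi\in\mathbb R^n$ with $|\xi|\le\epsilon$, there is an $S'$ with $e^{-\epsilon}S\preceq S'\preceq e^\epsilon S$ and the same eigenvalues $\lambda_i$. In a suitable eigenbasis of $S'$, whenever $|w|\le1$,

$$w_i'=(1+O(\epsilon))\,w_i+(1+O(\epsilon))\,\xi_i/\sqrt{g_i}.$$

*Proof:* Work in the basis $V$, where $S=I$ and $\lambda_0C=\operatorname{diag}(1,-m_1,\dots,-m_n)$. Let $H_{i0}=\xi_i/g_i$ and $H_{0i}=m_i\xi_i/g_i$ for $i\ge1$, with all other entries zero. Then $CH$ is skew, so $U=e^H$ satisfies $U^TCU=C$.

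Put $S'=U^TU$. Its eigenvalues relative to $C$ are unchanged, with eigenbasis $U^{-1}$. Since $\|H+H^T\|=|\xi|$, differentiating $|e^{uH}\theta|^2$ in $u$ gives the drift bound.

Finally, let $\theta(u)=e^{uH}\theta$ with $\theta_0=1$. Then $\theta_0(u)=1+O(\epsilon)$ on $[0,1]$, and $\theta_i'=\theta_i+(\xi_i/g_i)\int_0^1\theta_0(u)\,du$. ■

## III. Limits of the Recursive Algorithm

In this section $K=3$. The exponent $1/4$ comes from two observations about the case $g_1\asymp1$, $g_2\asymp\kappa$, when $|w|$ must stay below $B$.

- The data can push $w_1$ by about $\epsilon$ per sample. Keeping up requires $hB\gtrsim\epsilon$.
- The data can also put about $\epsilon/\sqrt\kappa$ into $w_2$, and the update multiplies this by about $h\kappa$. This requires $h\epsilon\sqrt\kappa\lesssim B$.

Together they suggest $B^2\gtrsim\epsilon^2\sqrt\kappa$. To state the exact result, let $c_0=\frac{32}{81}(\frac35)^{5/2}$ and

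$$B_{\rm short}=\tfrac12\epsilon\kappa,\qquad B_{\rm desc}=\epsilon(c_0\kappa)^{1/3},\qquad B_{\rm all}=\epsilon\kappa^{1/4}.$$

**Theorem 1:** Let $K=3$, let $\bullet$ be one of the three classes, and let $\kappa\to\infty$ with $\epsilon>0$ and $B_\bullet\to0$. Then

$$\mathcal E_\bullet(\epsilon,\kappa)=(1+o(1))\,B_\bullet^2 .$$

*Proof:* Theorem 2 gives the lower bounds and Theorem 3 gives the upper bounds. ■

All $o(1)$ terms below refer to this limit and are uniform over streams and times. Note that $\epsilon=o(B_\bullet)$.

**Theorem 2:** Fix $\sigma\in(0,1)$. If $\kappa$ is large enough and $B_\bullet$ is small enough, no rule in the class $\bullet$ keeps $E\le(\sigma B_\bullet)^2$ on every $(\epsilon,\kappa)$-stream.

*Proof:* Suppose a rule does, so that $|w|\le B:=\sigma B_\bullet$ after every update. Using Lemma 2 at each sample, we build a stream on which $w_1\to\infty$. Write $w$, $\tilde w$ and $w^+$ for the coordinates before the sample, after the sample and after the update. Then $|\tilde w|\le(1+o(1))B$. The sample adds $\xi_1/\sqrt{g_1}+o(\epsilon)$ to $w_1$, and the update removes at most

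$$\Delta=|h|\,g_1|\tilde w_1|.$$

For the class *short*, take $m_1=m_2=1/\kappa$ and $\xi=(\epsilon,0)$ throughout. By (2.6), $|h|\le(2+o(1))/\kappa$, so $\Delta\le(\sigma+o(1))\epsilon$. Every step raises $w_1$ by at least $(1-\sigma-o(1))\epsilon$.

For the other classes, take $m_2=\kappa m_1$ and

$$(m_1,c,s)=\left(\tfrac12,\tfrac12,\tfrac{\sqrt3}2\right)\ \text{for }all,\qquad (m_1,c,s)=\left(\tfrac23,\tfrac13,\tfrac{\sqrt8}3\right)\ \text{for }desc.$$

Let $\nu=\epsilon/\sqrt{g_2}$. Call the state *calm* if $|w_2|\le\nu\log\kappa$, and *excited* otherwise.

- From a calm state, choose $\xi=\epsilon(c,\pm s)$ with the sign of $w_2$. Then $|\tilde w_2|\ge(s-o(1))\nu$.
- From an excited state, choose $\xi=(\epsilon,0)$. Then $|\tilde w_2|\ge\frac12\nu\log\kappa$.

By (2.5),

$$|h|\,g_2\le1+|w_2^+|/|\tilde w_2|.\tag{3.1}$$

In particular $h=o(1)$, so $\tilde w_1=(1+o(1))w_1^+$. Since $|w_1^+w_2^+|\le B^2/2$, in the class *all* we get

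$$\Delta\le(1+o(1))\frac{g_1B^2}{2g_2|\tilde w_2|}+o(\epsilon).\tag{3.2}$$

By (2.6), a descent update satisfies $\sum_i\hat g_i\tilde z_i^2\,[(1-hg_i)^2-1]\le0$. Hence

$$0\le h\le(2+o(1))\frac{g_1\tilde w_1^2+g_2\tilde w_2^2}{g_2^2\tilde w_2^2},$$

and in the class *desc* we get

$$\Delta\le(1+o(1))\frac{2g_1^2B^3}{g_2^2\tilde w_2^2}+o(\epsilon).\tag{3.3}$$

There are three kinds of step.

1. From calm to calm. By (3.1), $h=O(\log\kappa/\kappa)$, so $\Delta=o(\epsilon)$. Thus $w_1$ rises by $(c-o(1))\epsilon/\sqrt{g_1}$.
2. From an excited state. By (3.2) or (3.3), $\Delta=o(\epsilon)$. Thus $w_1$ rises by $(1-o(1))\epsilon/\sqrt{g_1}$.
3. From calm to excited. Inserting the parameters in (3.2) or (3.3) gives $\Delta\le(\sigma^p+o(1))(1+c)\epsilon/\sqrt{g_1}$, with $p=2$ or $p=3$ respectively. The next step is of kind 2. The two steps together raise $w_1$ by at least $(1-\sigma^p-o(1))(1+c)\epsilon/\sqrt{g_1}$.

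So $w_1$ is unbounded, which is a contradiction. ■

The optimal rule alternates a normalized long step with a short step that damps $w_2$. Below, $S=S_t$, $a=a_{t-1}$, $J=J_S(a)$, $r=r_t$ and $Q=r^T(S-JC)r$. If $r=0$, the gain is irrelevant.

**Theorem 3:** Let $\omega=B_{\rm all}/\sqrt2$, and run (2.2) with

$$\eta_t=\min\left\{\frac12,\ \omega\sqrt{\frac{a^TSa}{Q}}\right\}\quad(t\text{ odd}),\qquad \eta_t=\frac1{3-J\operatorname{tr}(S^{-1}C)}\quad(t\text{ even}).\tag{3.4}$$

In the limit of Theorem 1, the error is at most $(1+o(1))B_{\rm all}^2$ on every $(\epsilon,\kappa)$-stream.

If instead $\omega=B_{\rm desc}$ and the minimum has the third entry $2r^TSr/Q$, the rule is a descent rule with error at most $(1+o(1))B_{\rm desc}^2$. In the class *short*, constant gains achieve $(1+o(1))B_{\rm short}^2$.

*Proof:* Fix $\sigma>1$, which may be taken arbitrarily close to 1.

For the class *short*, let $\eta=2/(\sigma(\kappa+1))$ and $Y=\sigma^2B_{\rm short}$. Suppose $|w|\le Y$. By Lemma 1(b), a sample adds at most $(1+o(1))\epsilon$ to $|w|$. By (2.3) and (2.6), $|1-hg_i|\le1-\eta$. Since $\eta Y=(\sigma+o(1))\epsilon$, the bound $|w|\le Y$ persists.

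For (3.4), let $Y=\sigma\omega$. We prove by induction that at even times

$$|w|\le Y,\qquad |w_2|\le\tfrac32(g_1/g_2)Y.\tag{3.5}$$

This holds at time 0. Let $w^{(0)}$ satisfy (3.5). Let $w^{(1)},\dots,w^{(4)}$ be the coordinates after the next sample, the odd update, the following sample and the even update.

*The odd update.* Let $\Gamma^2=\sum_i(g_iw_i^{(1)})^2$. With $\theta_0=1$, (2.4) and (2.6) give

$$a^TSa=1+o(1),\qquad Q=(1+o(1))\Gamma^2,\qquad r^TSr=(1+o(1))\sum_ig_i(w_i^{(1)})^2,$$

and $h=(1+o(1))\eta$. So the update moves $w$ by $h\Gamma\le(1+o(1))\omega$, in a direction whose inner product with $w^{(1)}$ is nonpositive. With Lemma 1(b), this gives

$$|w^{(2)}|^2,\ |w^{(3)}|^2\le(2+o(1))Y^2.\tag{3.6}$$

Also $(a-\eta r)^T(S-JC)(a-\eta r)=\eta^2Q-2\eta\,r^TSr$. The third entry therefore guarantees descent, and with it the error at the odd time is at most $(1+o(1))Y^2$. Both stated bounds will follow once (3.5) is restored.

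*The even update.* By (2.6), $1/\eta=\hat g_1+\hat g_2-E$, so $1/h=g_1+g_2-2E/(1+E)$. With $\rho=g_1/g_2\le1$ at the even time,

$$0\le1-hg_1\le\frac1{1+\rho},\qquad 0\le1-hg_2\le\frac\rho{1+\rho}.\tag{3.7}$$

By (2.4) this is a descent update. By (3.6) it restores the second part of (3.5). If $\rho\ge\frac12$, it also restores the first part, because $\frac23\sqrt2<1$.

So assume $\rho<\frac12$. It suffices to show that $|w_1^{(3)}|\le Y$, since then

$$|w^{(4)}|^2\le\frac{1+\frac94\rho^2}{(1+\rho)^2}\,Y^2\le Y^2.$$

*The coordinate $w_1$.* Lemma 1(c) applies to both samples. If $|w_1^{(2)}|\le Y-2\epsilon$, we are done. Otherwise $|w_1^{(2)}|$ exceeds the length of the odd update, so that update did not change the sign of $w_1$. Hence $|w_1^{(1)}|=(1+o(1))Y$, and the update lowered $|w_1|$ by

$$\Delta=(1+o(1))\,hg_1Y.$$

From here on, $h$, $g_i$ and $m_1$ refer to the odd time.

For the first sample, write $(|\xi_1|,|\xi_2|)=|\xi|(c,s)$ with $c^2+s^2=1$. The two samples together raise $|w_1|$ by at most

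$$R=\epsilon\left(\frac{1+c}{\sqrt{1+m_1}}+o(1)\right).$$

We must show that $\Delta\ge R$. By (3.5) and Lemma 1(c),

$$\Gamma\le O(g_1\omega)+\epsilon\sqrt{g_2}\,\bigl(s+O(\omega\sqrt{g_1})\bigr).$$

Using (2.3), $\omega=o(1)$ and $\omega=o(\epsilon\sqrt\kappa)$, we obtain

$$\frac\Gamma{g_1}\le\epsilon\sqrt\kappa\left(\frac{s\sqrt{m_1}}{1+m_1}+o(1)\right).$$

Elementary maximization gives

$$s(1+c)\le\frac{3\sqrt3}4,\quad\frac{\sqrt m}{(1+m)^{3/2}}\le\frac2{3\sqrt3},\quad s^2(1+c)\le\frac{32}{27},\quad\frac m{(1+m)^{5/2}}\le\frac23\left(\frac35\right)^{5/2}.$$

The maximizers are the parameters used in Theorem 2. Consequently

$$R\,\frac\Gamma{g_1}\le\left(\tfrac12+o(1)\right)B_{\rm all}^2,\qquad R\,\frac{\Gamma^2}{g_1^2}\le(2+o(1))B_{\rm desc}^3.\tag{3.8}$$

We check each entry of the minimum in (3.4).

1. If $\eta=\frac12$, then $\Delta\ge Y/3>R$.
2. If the second entry is active, then $\Delta=(\sigma+o(1))\omega^2g_1/\Gamma$. Both versions of the rule have $\omega^2\ge\frac12B_{\rm all}^2$ for large $\kappa$, so $\Delta\ge R$ by (3.8).
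3. If the third entry is active, then $\Delta\ge(2\sigma^3+o(1))B_{\rm desc}^3g_1^2/\Gamma^2\ge R$ by (3.8).

This completes the induction. ■

In particular, any rule that attains the optimal order must sometimes raise the current cost.

## IV. Adaptive Ellipse Fitting from Point Data

The streams in Theorem 2 were sequences of matrices. We now show that the fourth-root law already holds for the low-rank updates produced by actual points.

### A. Sliding Window and Discounting

We use the two weightings of [1], with memory $L$ and a past that is already filled:

$$\mathbf S_t=\frac1L\sum_{i=t-L+1}^t\mathbf x_i\mathbf x_i^T\qquad\text{or}\qquad\mathbf S_t=\frac1L\sum_{i\le t}\left(1-\frac1L\right)^{t-i}\mathbf x_i\mathbf x_i^T.\tag{4.1}$$

Let $1\le\mu\le L/2$. Suppose each entering sample has $\mathbf x_t^T\mathbf S_t^{-1}\mathbf x_t\le\mu$. For the window, suppose also that $\mathbf x_{t-L}^T\mathbf S_{t-1}^{-1}\mathbf x_{t-L}\le\mu$. Then each of $\mathbf S_{t-1}$ and $\mathbf S_t$ dominates $1-\mu/L$ times the other. Such inequalities pass to Schur complements, so (2.1) holds with $\epsilon=O(\mu/L)$. By Theorem 3, a memory of order $\mu\kappa^{1/4}$ suffices to keep the error below a given small constant.

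### B. A Hard Point Stream

Let the $i$th sample run cyclically through the sixteen points

$$\bigl(p,\ \delta(\pm2+s_i)\bigr),\qquad\bigl(\delta(\pm2+s_i),\ p\bigr),\qquad p\in\{\pm1,\pm2\},$$

where $s_i\in[-1,1]$ is a measurement error. For $i\ge1$, multiply the first coordinate by $1+\tau$. The points lie near two crossing lines, and the scene is stretched once. The tracker starts at time 0 from the exact fit and may use all points seen so far.

**Theorem 4:** There are absolute constants $\tau,c_1,A>0$ such that the following holds for both weightings, all sufficiently large $L$ and all sufficiently small $\delta>0$. Put $\kappa=\delta^{-2}$. Every such stream has drift $O(1/L)$ and $\kappa(S_t)\asymp\kappa$.

(i) For every rule, some choice of the $s_i$ gives

$$\max_{0\le t\le AL}E_{S_t}(a_t)\ge c_1\min\left\{1,\frac{\sqrt\kappa}{L^2}\right\}.$$

(ii) Let the $s_i$ be independent and uniform. For every measurable rule, possibly randomized, with probability at least $\frac12$,

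$$\max_{0\le t\le AL}E_{S_t}(a_t)\ge c_1\min\left\{1,\frac{\sqrt\kappa}{L^2\log\kappa}\right\}.$$

*Proof:* We use Claim 1 of the Appendix, which includes the statements on drift and condition number. Let $\chi(a)=\log(a^{xx}/a^{yy})$. Fix a small $\tau$ and then a large integer $A$. By Claim 1(c), $\chi$ of the exact fit changes by at least $\tau$ between times $0$ and $AL$.

Let $\Lambda=1$ in (i) and $\Lambda=\log\kappa$ in (ii), and put

$$B^2=c_1\min\{1,1/(\delta L^2\Lambda)\}.$$

The implied constants below do not depend on $c_1$. After choosing $c_1$, we take $L$ large and $\delta$ small, so that $BL\ge1$ and $\delta B\le c_1/L$.

Call step $t$ *good* if the error is at most $B^2$ at both times $t-1$ and $t$. In a good step, $|\tilde w|=O(B)$ by Lemma 1(b). By Claim 1(a), Claim 1(b) and (3.1),

$$|\chi(a_t)-\chi(a_{t-1})|=O\bigl(|w_1^+-\tilde w_1|+\delta B\bigr)=O\left(B\min\left\{1,\frac{\delta^2B}{|\tilde w_2|}\right\}+\frac{c_1}L\right).\tag{4.2}$$

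In (i), Claim 1(d) lets us choose $s_t$ so that $|\tilde w_2|$ is at least a constant times $\delta/L$. The minimum in (4.2) is then $O(\delta LB)$.

In (ii), condition on a past in which the error at time $t-1$ is at most $B^2$. By Claim 1(d), the expectation of that minimum is at most

$$\delta+\int_\delta^1O(\delta LB/u)\,du=O(\delta LB\Lambda).$$

In both cases, the sum of (4.2) over the good steps up to time $AL$ is $O(Ac_1)$, in expectation for (ii). If all steps are good, however, this sum is at least $\tau-O(B)\ge\tau/2$. For small $c_1$ this is impossible in (i). In (ii) it has probability at most $\frac12$, by Markov's inequality. ■

## V. Application to Higher Dimensions and Inner Iterations

The scheme in [1] also allows several inner iterations per sample. Larger problems of the same signature occur as well: the ellipsoid fit of [14] has $K=6$. We therefore consider causal rules with

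$$a_t\in\operatorname{span}\{(S_t^{-1}C)^ja_{t-1}:0\le j\le N\}.$$

They include $N$ iterations of (2.2) and restarted Lanczos methods of degree $N$.

**Theorem 5:** Fix $K\ge3$, and let $C$ be nonsingular and symmetric with exactly one positive eigenvalue. Suppose $\kappa$ is large enough and $\epsilon\kappa^{1/4}$ is small enough, in terms of $K$. For $1\le N\le K-2$, the minimax error is $\Theta(\epsilon^2\sqrt\kappa)$, with constants depending only on $K$. For $N\ge K-1$ it is zero.

*Proof:* An update with finite error multiplies $w_i$ by $p(g_i)$, where $\deg p\le N$ and $p(0)=1$. If $N\ge n$, the choice $p(g)=\prod_{i\ge1}(1-g/g_i)$ gives the exact fit.

Let $N\le n-1$. Suppose a rule keeps the error below $B^2$, where $B=c_2\epsilon\kappa^{1/4}\ge\epsilon$. Take $m_1=1$ and $m_i=i\kappa/n$ for $2\le i\le n$. Apply Lemma 2 with all $|\xi_i|=\epsilon/\sqrt n$, taking $\xi_1>0$ and giving every other $\xi_i$ the sign of $w_i$.

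For $i\ge2$, $|\tilde w_i|$ is then at least a constant times $\epsilon/\sqrt\kappa$, so $p(g_i)=O(B\sqrt\kappa/\epsilon)$. The polynomial $(p(g)-1)/g$ has degree at most $n-2$. It is $O(B/(\epsilon\sqrt\kappa))$ at the $n-1$ nodes $g_2,\dots,g_n$, which are $\kappa/n$ apart. Lagrange interpolation gives the same bound at $g_1=2$.

Each update therefore changes $w_1$ by $O(c_2^2\epsilon)$, while each sample raises it by at least $\epsilon/(2\sqrt n)$. For small $c_2$ this is a contradiction.

The upper bound needs only $N=1$ and is proved in the Appendix. ■

## VI. Appendix

- Properties of the point stream used in Theorem 4.

**Claim 1:** There is an absolute $\beta_0>0$ such that, for $\tau,\delta,1/L\le\beta_0$, the following hold with absolute implied constants.

(a) The drift is $O(1/L)$, $m_1\asymp1$ and $m_2\asymp\delta^{-2}$.

(b) On $|w|\le\beta_0$, $\chi$ is an $O(1)$-Lipschitz function of $(z_1,z_2)$.

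(c) At time 0, $\chi(v_0)=O(\delta+1/L)$. At time $AL$, for an integer $A\ge1$,
$$\chi(v_0)=-2\log(1+\tau)+O(\delta+1/L+e^{-A}).$$

(d) Fix the past and a vector $a$ with $|w|\le\beta_0$ at time $t-1$. For every $u>0$, the set of $s_t\in[-1,1]$ with $|\tilde w_2|\le u\delta/L$ has measure $O(u)$.

*Proof:* Put $\mathbf y=(x^2,y^2,x,y,1)^T$ and $\zeta=xy/\delta$. Let $P$, $\mathbf q$ and $\varrho$ be the weighted sums of $\mathbf y\mathbf y^T$, $\zeta\mathbf y$ and $\zeta^2$.

In the limit $\tau=\delta=0$, the samples sit at eight sites $(p,0)$ and $(0,p)$, whose vectors $\mathbf y$ span $\mathbb R^5$. Each site occurs twice per period, with values of $\zeta$ at least 2 apart. By compactness, the vectors $(\mathbf y,\zeta)$ of any sixteen consecutive samples have a uniformly positive definite sum of outer products.

The latest $L$ samples each have weight at least $1/(4L)$. So the matrix with blocks $P,\mathbf q,\varrho$ and its inverse are bounded. This matrix changes by $O(1/L)$ per sample, which proves the drift bound.

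Each residue class modulo 16 has total weight $\frac1{16}+O(1/L)$. Hence $P=P^\circ+O(\tau+\delta+1/L)$, where $P^\circ$ is the average over the eight sites.

Write a conic as $\mathbf f^T\mathbf y+b\,xy$, and define $C_5$ by $\mathbf f^TC_5\mathbf f=4f_1f_2$. The eigenvectors $v_i$ are the quadratic parts of the solutions of

$$P\mathbf f+\delta b\,\mathbf q=\lambda C_5\mathbf f,\qquad\delta\,\mathbf q^T\mathbf f+\delta^2\varrho b=-\lambda b.\tag{6.1}$$

Regard $P,\mathbf q,\varrho,\delta$ as independent parameters. At $\delta=0$ the three eigenvalues are simple: one positive, one negative and one zero. The first two have $b=0$ and are bounded away from zero. So the eigenpairs depend smoothly on the parameters, uniformly for small $\delta$. With $b=1$, (6.1) shows that the third eigenpair is

$$\mathbf f=-\delta P^{-1}\mathbf q+O(\delta^2),\qquad\lambda_2=-\delta^2(\varrho-\mathbf q^TP^{-1}\mathbf q)+O(\delta^3).\tag{6.2}$$

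The remainders obey the same bounds after one differentiation in $P,\mathbf q,\varrho$. This proves (a).

The eigenvector (6.2) has squared $S$-norm $\lambda_2(4f_1f_2-1)\asymp\delta^2$. Hence the $xx$ and $yy$ coefficients of $v_2$ are $O(1)$, as are those of $v_1$. Direct computation gives

$$P^\circ\mathbf f^\circ=\tfrac9{16}C_5\mathbf f^\circ,\qquad\mathbf f^\circ=(1,1,0,0,-\tfrac52)^T.\tag{6.3}$$

So $v_0$ is close to a fixed nonzero multiple of $x^2+y^2$, and (b) follows.

At time 0, $P=P^\circ+O(\delta+1/L)$. At time $AL$, $P$ is within $O(\delta+1/L+e^{-A})$ of the average over the stretched sites. The fit to those sites is $x^2/(1+\tau)^2+y^2-\frac52$. This gives (c).

For (d), scale $a$ so that $a^{xx}=1$. Then $a^{yy}=1+O(\beta_0)$, and $|\theta_0|\asymp1$ at time $t$. With $\mathbf f$ from (6.2) at time $t$, put

$$\psi(s_t)=2a^{xx}f_2+2a^{yy}f_1-a^{xy}.$$

Since $\theta_2=\lambda_2a^TCv_2$, we have $|\theta_2|\asymp\delta|\psi|$, and so $|\tilde w_2|\asymp|\psi|$.

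Let a dot denote differentiation in $s_t$. The new sample has $1\le|\dot\zeta|\le3$, and

$$\dot P=O(\delta/L),\qquad\dot{\mathbf q}=(\dot\zeta\,\mathbf y+O(\delta))/L,\qquad\dot\varrho=O(1/L).$$

By (6.2) and (6.3),

$$\dot\psi=-\frac{\delta\dot\zeta}L\left(\mathbf f^{\circ T}C_5(P^\circ)^{-1}\mathbf y+O(\beta_0)\right)=-\frac{\delta\dot\zeta}L\left(\frac{16}9\Bigl(p^2-\frac52\Bigr)+O(\beta_0)\right).$$

As $|p^2-\frac52|=\frac32$, we have $|\dot\psi|\ge\delta/L$ on all of $[-1,1]$ when $\beta_0$ is small. This proves (d). ■

- Proof of the upper bound in Theorem 5.

Let $D=\operatorname{diag}(g_0,\dots,g_n)$. A *step $h$* consists of a new sample followed by $\theta\mapsto(I-hD)\theta$. The rule works in cycles of $O(1)$ steps and rescales $\theta$ only between cycles. Within a cycle, the $g_i$ change by factors $1+O(\epsilon)$. Groups, weights and step sizes are defined from their values at the start of the cycle.

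Cut the list $g_1\le\dots\le g_n$ wherever $g_{i+1}>4g_i$, and let $\gamma_0=\kappa^{1/4}$. Let $I_0$ consist of the index 0 and all groups whose least element is at most $\gamma_0$. Call the other groups $I_1,\dots,I_k$, with least elements $\gamma_1<\dots<\gamma_k$. Then $g_i\le4^K\gamma_j$ on $I_j$. Put

$$X_j=|\theta_{I_j}|,\qquad\Phi_j=\sum_{i=0}^n\min\left\{1,\frac{1+g_i}{\gamma_j}\right\}|\theta_i|.$$

Note that $\Phi_l\le\Phi_j$ for $l\ge j$.

By (2.7), $|U_{ii'}|=O(\min\{1,(1+g_{i'})/(1+g_i)\})$. There is an extra factor $\epsilon$ when $i$ and $i'$ lie in different sets $I_j$. With (2.7) itself, this gives three effects of a sample.

(F1) Each $\Phi_j$ grows by at most a bounded factor.

(F2) For $l\ge1$, $\theta'_{I_l}=U_l\theta_{I_l}+O(\epsilon\Phi_l)$. Here $U_l$ is the diagonal block of $U$, and $D'U_l=U_lD+O(\epsilon\gamma_l)$ on that block.

(F3) $|D'\theta'_{I_0}|\le|D\theta_{I_0}|+O(\epsilon\gamma_0\Phi_0)$, and $\theta_0'=\theta_0+O(\epsilon\gamma_0\Phi_0)$.

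**Claim 2:** For $0\le j\le k$, there is a list $\mathcal P_j$ of $O(1)$ steps, each with $0<h\le1/\gamma_{j+1}$, with the following property. If $\Phi_j\le\phi$ when the list starts, then:

(a) throughout, $X_l=O(X_l^{\rm start}+\epsilon\phi)$ for $l>j$;

(b) throughout, $\Phi_j=O(\phi)$;

(c) at the end, $X_l=O(\epsilon\phi\gamma_j/\gamma_l)$ for $l>j$.

*Proof:* For such $h$, multiplication by $I-hD$ enlarges no coordinate in $I_0\cup\dots\cup I_j$. So (b) follows from (a) and (F1). We use downward induction, with $\mathcal P_k$ empty.

Given $\mathcal P_j$ with $j\ge1$, define a *sweep* as follows: for each $i\in I_j$ in turn, run $\mathcal P_j$ and then take the step $1/g_i$. Suppose $\Phi_j\le\phi_1$ at the start of a sweep.

After $\mathcal P_j$, (b) and (c) give $\sum_i(1+g_i)|\theta_i|=O(\gamma_j\phi_1)$. Hence $\Phi_l=O(\phi_1\gamma_j/\gamma_l)$ for $l>j$, and by (F2) the bound (c) survives the next sample. The step $1/g_i$ multiplies group $l$ by $O(\gamma_l/\gamma_j)$. It therefore leaves $X_l=O(\epsilon\phi_1)$ for $l>j$, and $\Phi_j=O(\phi_1)$. The same argument applies to each later $i$.

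On $I_j$, every factor $I-hD$ is bounded. By (F2), these factors can be moved past the matrices $U_j$ with total error $O(\epsilon\phi_1)$. Their product contains $\prod_{i\in I_j}(I-D/g_i)$, which is $O(\epsilon)$ on $I_j$. Thus, for all $l\ge j$,

$$X_l=O(X_l^{\rm start}+\epsilon\phi_1)\ \text{ during a sweep},\qquad X_l=O(\epsilon\phi_1)\ \text{ at its end}.\tag{6.4}$$

The first bound also holds during $\mathcal P_j$ alone.

Let $\mathcal P_{j-1}$ consist of five sweeps followed by $\mathcal P_j$. If $\Phi_{j-1}\le\phi$ at its start, then also $\Phi_j\le\phi$. So (6.4) gives (a), and hence (b), for $j-1$. By (b), throughout the list,

$$\Phi_j=O\Bigl(\phi\gamma_{j-1}/\gamma_j+\sum_{l\ge j}X_l\Bigr).$$

Each sweep therefore replaces $\Phi_j$ by $O(\phi\gamma_{j-1}/\gamma_j+\epsilon\Phi_j)$. Since $\epsilon^4\le1/\kappa=O(\gamma_{j-1}/\gamma_j)$, four sweeps give $\Phi_j=O(\phi\gamma_{j-1}/\gamma_j)$. The fifth gives (c) for $l=j$. The final $\mathcal P_j$ preserves this and gives (c) for $l>j$. ■

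A cycle consists of $\mathcal P_0$, one step $h_*=4^{-K-1}/\gamma_0$, and $\mathcal P_0$ again. Suppose it starts with $\theta_0=1$ and $Z:=|D\theta|\le1$. Then $\Phi_0=O(1/\gamma_0)$. By Claim 2, and the argument used for the step $1/g_i$ in a sweep, this bound persists through the cycle. For the same reason, for $l\ge1$,

$$X_l=O(Z/\gamma_l+\epsilon/\gamma_0)\ \text{ throughout},\qquad\gamma_lX_l=O(\epsilon)\ \text{ at the end}.$$

By (F3), $\theta_0=1+O(\epsilon)$, and each sample adds $O(\epsilon)$ to $|D\theta_{I_0}|$. No update increases $|D\theta_{I_0}|$, and the middle one multiplies it by at most $1-h_*$. The next cycle therefore starts with

$$Z^+\le(1-h_*)Z+O(\epsilon).$$

Initially $Z=0$. When $\epsilon\kappa^{1/4}$ is small, induction gives $Z=O(\epsilon\kappa^{1/4})\le1$ at the start of every cycle. At all times,

$$|w|=O\Bigl(Z+\epsilon+\sum_{l\ge1}\sqrt{\gamma_l}\,X_l\Bigr)=O\bigl(Z+\epsilon\sqrt\kappa/\gamma_0\bigr)=O(\epsilon\kappa^{1/4}).$$

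Equation (2.4) completes the proof. ■
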